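\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Three returns identify an asymmetric COGARCH process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment methods for continuous-time GARCH models need finite fourth moments and prior information on the noise. We show that neither is needed to identify a stationary GJR-COGARCH process. For any sampling step and any driving L\'evy process with jumps of both signs, the law of three consecutive returns determines the four parameters and the law of the noise, up to the unavoidable choice of scale. For noise with unit second moment we deduce an estimator which is strongly consistent on the whole stationarity region. We also correct the covariance formula behind the existing moment estimator for this model.
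\end{abstract}

\section{Introduction}

The GARCH models of Engle \cite{engle} and Bollerslev \cite{boll} let the conditional variance of a return depend on past squared returns. Since losses tend to raise volatility more than gains do, Glosten, Jagannathan and Runkle \cite{GJR} gave different weights to the two signs. A continuous-time GARCH process driven by a single L\'evy process $L$, the COGARCH, was constructed in 2004 by Kl\"uppelberg, Lindner and Maller \cite{KLM}. Its asymmetric version, the GJR-COGARCH, was studied by Lee \cite{lee} and by Behme, Kl\"uppelberg and Mayr \cite{BKM}. It has three volatility parameters $\theta,\eta,\vp$ and a leverage parameter $\gamma$.

When prices are recorded on a fixed grid, both the volatility and the individual jumps are hidden, and it is not evident that the data determine the model. For $\gamma=0$, Haug et al.\ \cite{HKLZ} recover $(\theta,\eta,\vp)$ from the second order structure of the squared returns. They assume finite fourth moments, a known Gaussian variance of $L$, and $\int y^3\nu(dy)=0$ for its L\'evy measure $\nu$. Prediction based estimation \cite{BN}, indirect inference \cite{SHK} and the multivariate method of moments \cite{SS} also need at least four moments and some known characteristics of $L$. The asymptotic theory \cite{KL} for the pseudo likelihood method of \cite{MMS} lets the mesh of the grid tend to zero.

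For the asymmetric model, the closest result is \cite[Thm.~3.4]{BKM}. It gives formulas for $(\theta,\eta,\vp,|\gamma|)$ in terms of moments of three consecutive returns. There $L$ is symmetric without Gaussian part, the returns have finite fourth moments, and $S=\int y^4\nu(dy)$ is known. Moreover, the covariance formula on which that theorem rests is not valid for $\gamma\ne0$; see Remark~\ref{rem:error}.

In this paper we prove identifiability without any of these assumptions. The process $L$ may be skewed, may have a Gaussian part and jumps of infinite variation, and need not have a finite moment of any positive order. The law of three consecutive returns determines the parameters, including the sign of $\gamma$, and also the whole law of $L$, up to two trivial invariances (Theorem~\ref{thm:main}). To our knowledge this is new even for $\gamma=0$.

The proof conditions on the first return being large. Limits of this kind have been studied for discrete-time GARCH processes under regular variation \cite{EFJS}, a property which is not available here. We then cancel an unknown factor between Mellin transforms, in the spirit of Kotlarski's lemma \cite{kot}, and continue analytically, as is done for translation hidden Markov models in \cite{GLL}. Uniqueness and estimation results for generalized Ornstein--Uhlenbeck processes are given in \cite{BL,BP}; applied to our model, they would require the volatility itself to be observed.

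Section~\ref{s2} introduces the model. In Section~\ref{s3} we compute moments, study large returns, and prove the identification theorem. Section~\ref{s4} derives from it a strongly consistent estimator of the parameters and the noise.

\section{The GJR-COGARCH}\label{s2}

Let $L$ be a L\'evy process with Gaussian variance $\tau^2\ge0$ and L\'evy measure $\nu\neq0$. Let $\theta,\eta,\vp>0$, $|\gamma|<1$ and $h(y)=(|y|-\gamma y)^2$. The GJR-COGARCH is given by
\[
G_t=\int_0^t\sigma_{s-}\,dL_s,\qquad
\sigma_t^2=\sigma_0^2+\theta t-\eta\int_0^t\sigma_s^2\,ds+\vp\sum_{0<s\le t}\sigma_{s-}^2h(\Delta L_s),
\]
with $\sigma_0$ independent of $L$. We write $(\cF_t)$ for the augmented filtration generated by $\sigma_0$ and $L$. On the half-lines $\RR_\pm=\{y:\pm y>0\}$ we have
\[
\vp h(y)=a_\pm y^2,\qquad a_\pm:=\vp(1\mp\gamma)^2,
\]
and $(a_+,a_-)$ determines $(\vp,\gamma)$. The volatility equation has the solution
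\begin{equation}\label{eq:gou}
\sigma_t^2=e^{-X_t}\Big(\sigma_0^2+\theta\int_0^te^{X_s}ds\Big),\qquad
X_t=\eta t-\sum_{0<s\le t}\log(1+\vp h(\Delta L_s)).
\end{equation}
For $u\ge0$ put $\Psi(u)=\log E[e^{-uX_1}]=-\eta u+\int((1+\vp h)^u-1)\,d\nu$, which may be $+\infty$. Our only standing assumption is the stationarity condition
\begin{equation}\label{eq:stat}
E[X_1]=\eta-\int\log(1+\vp h)\,d\nu>0 .
\end{equation}
Under \eqref{eq:stat} the variable $\theta\int_0^\infty e^{-X_t}dt$ is finite by the law of large numbers, and its law is the stationary law of $\sigma^2$ \cite[Thm.~2.1]{BLM}.

A \emph{model} is a tuple $M=(\theta,\eta,\vp,\gamma,L)$ satisfying \eqref{eq:stat}, where only the law of $L$ matters and the volatility is stationary. We fix a step $r>0$ and observe the returns
\[
Y_j=G_{jr}-G_{(j-1)r},\qquad j\in\NN .
\]

\begin{remark}\label{rem:inv}
Two changes of the model leave $G$ unchanged. For $c>0$ the \emph{rescaled model} $(\theta/c^2,\eta,\vp/c^2,\gamma,cL)$ has volatility $\sigma/c$ and hence the same $G$. This freedom is usually removed by requiring $E[L_1^2]=1$. Secondly, $a_\pm$ plays no role if $\nu(\RR_\pm)=0$.
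\end{remark}

When the volatility is high, $\theta$ becomes negligible and the dynamics are described by
\[
A_t=e^{-X_t/2},\qquad B_t=\int_0^tA_{s-}\,dL_s .
\]
We record this together with some elementary bounds.

\begin{lemma}\label{lem:basic}
(a) For $s\le t$ we have $A_s\le e^{\eta(t-s)/2}A_t$ and $\sigma_s\le e^{\eta(t-s)/2}\sigma_t$. Moreover, $\sigma_t\ge A_t\sigma_0$ and $\min(a_+,a_-)(\Delta G_t)^2\le\sigma_t^2$.

(b) Let $(\sigma^v,G^v)$ be the process started from $\sigma_0=v$. For each $t$, both $\sigma^v_t-vA_t$ and $G_t^v-vB_t$ tend to $0$ in probability as $v\to\infty$.

(c) If $E[L_1^2]<\infty$, then $\Psi(\kappa)<0$ for some $\kappa\in(0,1)$. For every such $\kappa$ and all $l\in\NN_0$,
\[
E\Big[\Big(\int_l^\infty e^{-X_t}dt\Big)^\kappa\Big]\le e^{\kappa\eta}\sum_{k>l}e^{k\Psi(\kappa)} .
\]
In particular, $E[\sigma_0^{2\kappa}]<\infty$.
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:gou}, $X_t-X_s\le\eta(t-s)$ and $\sigma_t^2=\sigma_{t-}^2+\vp h(\Delta G_t)$. For (b) note that
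$0\le\sigma_t^v-vA_t\le\frac{\theta A_t}{2v}\int_0^te^{X_s}ds$.
This tends to $0$ locally uniformly, so its integral against $L$ tends to $0$ in probability. In (c), $\Psi$ is finite on $[0,1]$ with right derivative $-E[X_1]<0$ at $0$. The integral is at most $e^\eta\sum_{k>l}e^{-X_k}$, and $x\mapsto x^\kappa$ is subadditive.
\end{proof}

\section{Identification of the GJR-COGARCH}\label{s3}

\subsection{Moments}

We begin with the reason why the method of \cite{HKLZ} does not carry over to $\gamma\ne0$. The first proposition is not used in later proofs.

\begin{proposition}\label{prop:cov}
Let $L$ be symmetric with $\tau=0$, $E[L_1^2]=1$ and $S=\int y^4\nu(dy)<\infty$, and let $\Psi(2)<0$. Put $p=-\Psi(1)$ and $H=1+6\gamma^2+\gamma^4$. Then
\begin{align*}
\cov(Y_1^2,Y_2^2)={}&\Big(\frac{1-e^{-pr}}{p}\Big)^2\var(\sigma_0^2)\Big(1+\frac{2p(1+\gamma^2)}{\vp H}\Big)\\
&-4\gamma\vp\,\frac{1-e^{-pr}}{p}\int|y|^3\nu(dy)\int_0^re^{-p(r-t)}E[G_t\sigma_t^3]\,dt .
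\end{align*}
\end{proposition}

\begin{proof}
By \cite[Lemma 2.2, Prop.~3.1]{BKM} we have $E[\sigma_0^2]=\theta/p$ and $E[\sigma_0^4]=2\theta^2/(p(2p-\vp^2HS))$. Hence $\vp^2HS\,E[\sigma_0^4]=2p\var(\sigma_0^2)$. By It\^o's formula, $G^2\sigma^2$ has the drift
\[
G^2(\theta-p\sigma^2)+\sigma^4\Big(1+\vp\int y^2h\,d\nu\Big)+2\vp\, G\sigma^3\int yh\,d\nu .
\]
By symmetry, $\int y^2h\,d\nu=(1+\gamma^2)S$ and $\int yh\,d\nu=-2\gamma\int|y|^3d\nu$. The running suprema of $\sigma$ and $|G|$ have finite fourth moments, by Lemma~\ref{lem:basic}(a) and Kunita's inequality, so the local martingale part is a martingale. Since $E[G_t^2]=t\theta/p$, the function $C(t)=\cov(G_t^2,\sigma_t^2)$ solves
\[
\frac{dC}{dt}=-pC+\var(\sigma_0^2)+\vp(1+\gamma^2)S\,E[\sigma_0^4]-4\gamma\vp E[G_t\sigma_t^3]\int|y|^3d\nu
\]
with $C(0)=0$. Finally, $E[Y_2^2\mid\cF_r]$ equals $p^{-1}(1-e^{-pr})\sigma_r^2$ plus a constant.
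\end{proof}

\begin{remark}\label{rem:error}
As $r\to0$, the ratio $\cov(Y_1^2,Y_2^2)/(r^2\var(\sigma_0^2))$ therefore tends to $1+2p(1+\gamma^2)/(\vp H)$. Formula (3.6) of \cite{BKM} gives the limit $1+\gamma^2+2p/\vp$, which is strictly larger whenever $\gamma\neq0$. So that formula, from which \cite[Thm.~3.4]{BKM} is derived, fails in the asymmetric case. The correct covariance also involves an odd power of $\sigma$ and the further unknown $\int|y|^3d\nu$.
\end{remark}

A closed system of moments appears if we pass to $(A,B)$ and divide by the terminal volatility. Set
\[
W_t=\frac1{A_t},\qquad Z_t=\frac{B_t}{A_t},\qquad w(y)=\frac{1}{\sqrt{1+\vp h(y)}},\qquad z(y)=y\,w(y).
\]
Then $0<W_t\le e^{\eta t/2}$. The function $z$ is bounded and strictly increasing, and
\begin{equation}\label{eq:ellipse}
a_\pm z^2=1-w^2\quad\text{on }\RR_\pm .
\end{equation}
The L\'evy process $N_t=L_t+\sum_{s\le t}(z(\Delta L_s)-\Delta L_s)$ has bounded jumps, and hence all exponential moments. For $k\in\NN_0$ define
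\begin{align*}
q_{0,k}&=\frac{\eta k}2+\int(w^k-1)\,d\nu, & q_{1,k}&=E[N_1]+\int z(w^k-1)\,d\nu,\\
q_{2,k}&=\tau^2+\int z^2w^k\,d\nu, & q_{j,k}&=\int z^jw^k\,d\nu\quad(j\ge3).
\end{align*}
We shall use the uniqueness of the principal matrix logarithm \cite[Thm.~1.31]{higham} in the following form:
\begin{equation}\label{eq:log}
\text{matrices with real spectra and equal exponentials are equal.}
\end{equation}

\begin{proposition}\label{prop:Z}
In every model the following hold.

(a) $\sup_{s\le t}E[e^{u|Z_s|}]<\infty$ for all $u,t>0$.

(b) For $d\in\NN$ let $T(t)$ and $Q$ be the lower triangular matrices with entries
\[
T(t)_{n,k}=\binom nkE[Z_t^{n-k}W_t^k],\qquad Q_{n,k}=\binom nkq_{n-k,k},\qquad 0\le k\le n\le d .
\]
Then $T(t)=e^{tQ}$.

(c) $P(B_r\neq0)>0$.
\end{proposition}

\begin{proof}
(a) The process $W$ is the stochastic exponential of the L\'evy process $R_t=\eta t/2+\sum_{s\le t}(w(\Delta L_s)-1)$, whose jumps exceed $-1$. Integration by parts gives $dZ_t=Z_{t-}dR_t+dN_t$ with $Z_0=0$. For the solution of such an equation, time reversal yields $Z_s\eqd\int_0^sW_{v-}\,dN_v$ for each fixed $s$ \cite[Lemma 3.1, Prop.~3.2]{BLM}. With $\psi(u)=\log E[e^{uN_1}]$, the process
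$\exp(u\int_0^sW_{v-}dN_v-\int_0^s\psi(uW_v)dv)$
is a positive local martingale for every real $u$, so its mean is at most $1$. As $W$ is bounded on $[0,t]$, (a) follows.

(b) This is the moment formula for a polynomial process, cf.\ \cite{CKT}. For $x\in\RR$ the process $V=xW+Z$ solves $dV_t=V_{t-}dR_t+dN_t$ with $V_0=x$. By It\^o's formula, the drift of $V^n$ at the state $v$ is
\[
n\Big(\frac{\eta v}2+E[N_1]\Big)v^{n-1}+\binom n2\tau^2v^{n-2}+\int\big((wv+z)^n-v^n-nzv^{n-1}\big)d\nu ,
\]
which equals $\sum_kQ_{n,k}v^k$. By (a) the local martingale part is square integrable. Hence $(E[V_t^n])_n=e^{tQ}(x^k)_k$. By the binomial theorem the left side is $T(t)(x^k)_k$, and $x$ is arbitrary.

(c) Otherwise $T(r)$ is diagonal with positive entries, so $Q$ is diagonal by \eqref{eq:log}. For $d=2$ this contradicts $q_{2,0}>0$.
\end{proof}

\subsection{Large returns}

Write $P_x$ and $E_x$ for probability and expectation conditional on $|Y_1|>x$. The next result shows that a large return reveals the order of magnitude of the volatility. Its proof uses a good-$\lambda$ inequality in the sense of Burkholder \cite{burk}.

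\begin{proposition}\label{prop:tail}
In every model $Y_1$ is unbounded, and the following hold as $x\to\infty$.

(a) $P_x(\sigma_r\le v)\to0$ for every $v>0$.

(b) $\liminf P_x(K^{-1}\le\sigma_r/|Y_1|\le K)>0$ for some $K>1$.
\end{proposition}

\begin{proof}
Let $\bar F(x)=P(\sigma_0>x)$. The variable $A_r$ is independent of $\sigma_0$, and it is unbounded because $\nu\ne0$. Stationarity and $\sigma_r\ge A_r\sigma_0$ give
\begin{equation}\label{eq:dom}
\bar F(cx)\ge P(A_r>c)\,\bar F(x),\qquad c,x>0 .
\end{equation}
In particular, $\bar F$ is strictly positive.

By Proposition~\ref{prop:Z}(c) there is $K>1$ such that $(A_r,B_r)$ lies with positive probability in the open set $\{(a,b):|b|>K^{-1},\,K^{-1}<a/|b|<K\}$. By Lemma~\ref{lem:basic}(b), $(\sigma_r^v,G_r^v)/v$ lies in this set with probability bounded away from $0$ for all large $v$. Integrating over $\sigma_0>Kx$ and using \eqref{eq:dom}, we find $c_1>0$ such that, for all large $x$,
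\begin{equation}\label{eq:lower}
P\big(|Y_1|>x,\ K^{-1}\le\sigma_r/|Y_1|\le K\big)\ge c_1\bar F(x).
\end{equation}

For a matching upper bound let $\bar G=\sup_{t\le r}|G_t|$. If $\xi$ is predictable and $|\xi|\le\delta$, then removing the jumps of modulus above $l$ and applying Doob's inequality gives
\[
P\Big(\sup_{t\le r}\Big|\int_0^t\xi\,dL\Big|>1\Big)\le\eps(\delta):=\inf_{l\ge1}\big(r\nu(|y|>l)+C_l\delta^2\big).
\]
Here $C_l$ depends only on $l$, $r$ and the law of $L$, so $\eps(\delta)\to0$ as $\delta\to0$. By Lemma~\ref{lem:basic}(a) there is a constant $C$ such that $\sigma_t$ and $|\Delta G_t|$ are at most $C\sigma_r$ for all $t\le r$.

Let $\delta\le1/C$ and $\zeta=\inf\{t:|G_t|>x\}$. On the event $\{\bar G>3x,\ \sigma_r\le\delta x\}$ we have $|G_\zeta|\le2x$, $\zeta<r$ and
\[
\sup_{\zeta\le t\le r}\Big|\int_{(\zeta,t]}(\sigma_{s-}\wedge C\delta x)\,dL_s\Big|=\sup_{\zeta\le t\le r}|G_t-G_\zeta|>x .
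\]
Since $\{\zeta<r\}\subset\{\bar G>x\}$, the strong Markov property of $L$ at $\zeta$ yields
\begin{equation}\label{eq:good}
P(\bar G>3x,\ \sigma_r\le\delta x)\le\eps(C\delta)P(\bar G>x).
\end{equation}
By \eqref{eq:dom} and \eqref{eq:good}, the function $f(x)=P(\bar G>x)/\bar F(x)$ satisfies
\[
f(3x)\le\frac1{P(A_r>3/\delta)}+\frac{\eps(C\delta)}{P(A_r>3)}\,f(x).
\]
For small $\delta$ the last fraction is at most $1/2$. As $f$ is bounded on $(0,1]$, it is then bounded on $(0,\infty)$. Together with \eqref{eq:lower} this proves (b).

Finally, \eqref{eq:dom}--\eqref{eq:good} show that, for every $\delta\le1/C$ and all large $x$,
\[
P_{3x}(\sigma_r\le\delta x)\le\frac{\eps(C\delta)\sup f}{c_1P(A_r>3)} .
\]
Letting $x\to\infty$ and then $\delta\to0$ gives (a).
\end{proof}

\subsection{Identification from three returns}

We can now prove our main result: the two invariances of Remark~\ref{rem:inv} are the only ones. Primes always refer to a second model.

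\begin{theorem}\label{thm:main}
Let $r>0$ and let $M,M'$ be any two models. The following are equivalent.
\begin{enumerate}
\item[(i)] $(Y_1,Y_2,Y_3)\eqd(Y_1',Y_2',Y_3')$.
\item[(ii)] There is $c>0$ such that $L'\eqd cL$, $\theta'=\theta/c^2$, $\eta'=\eta$, and $a_\pm'=a_\pm/c^2$ for each sign with $\nu(\RR_\pm)>0$.
\item[(iii)] The processes $G$ and $G'$ have the same law.
\end{enumerate}
In particular, if $L$ has jumps of both signs, the law of $(Y_1,Y_2,Y_3)$ determines $\eta$, $\gamma$, $\theta/\vp$ and the law of $\sqrt\vp L$. Under the normalization $E[L_1^2]=1$ it then determines $\theta,\eta,\vp,\gamma$ and the law of $L$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:inv}, (ii) implies (iii), which implies (i). Assume (i). For complex $\alpha,\beta$ with nonnegative real parts put
\[
K_\pm(\alpha,\beta)=E\big[|Z_r|^\alpha W_r^\beta;\ \pm Z_r>0\big],\qquad m(\alpha)=E\big[|Z_r|^\alpha;\ Z_r\ne0\big].
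\]
By Proposition~\ref{prop:Z} these functions are continuous, they are holomorphic in each variable on the open right half-plane, and $m>0$ on $[0,\infty)$. Let $\rho=m'/m$ wherever $m\neq0$. We shall show that the two models differ only by factors built from $\rho$, and then that $\rho(\alpha)=c^\alpha$.

\medskip\noindent\emph{Step 1: Conditioning on a large return.}
For real $s,u$ let $e_s^\pm(y)=|y|^{\ii s}\one_{\{\pm y>1\}}$, $e_s=e_s^++e_s^-$, and
\[
\phi_x(u)=E_x\big[(\sigma_r/|Y_1|)^{\ii u}\big],\qquad b(u)=E\big[|B_r|^{\ii u};\ B_r\ne0\big].
\]
By the Markov property, Lemma~\ref{lem:basic}(b) and Proposition~\ref{prop:tail}(a),
\[
Y_2-\sigma_rB^{(2)}\to0\quad\text{and}\quad Y_3-\sigma_rA^{(2)}B^{(3)}\to0
\]
in $P_x$-probability as $x\to\infty$. Here $(A^{(j)},B^{(j)})$ is the copy of $(A_r,B_r)$ built from the increments of $L$ on $((j-1)r,jr]$. These two pairs and $\cF_r$ are independent. On $\{B^{(2)}=0\}$ we have $Y_2\to0$, while on the complement $|Y_2|\to\infty$ and $Y_2/(\sigma_rB^{(2)})\to1$, all in $P_x$-probability. The analogous statements hold for $Y_3$. Since $|B_r|^{\ii s}A_r^{\ii(u-s)}=|Z_r|^{\ii s}W_r^{-\ii u}$, bounded convergence gives
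\begin{align*}
E_x\big[|Y_1|^{-\ii u}e_u(Y_2)\big]&=\phi_x(u)\,b(u)+o(1),\\
E_x\big[|Y_1|^{-\ii u}e_u(Y_3)\big]&=\phi_x(u)\,E[W_r^{-\ii u}]\,b(u)+o(1),\\
E_x\big[|Y_1|^{-\ii u}e_s^\pm(Y_2)e_{u-s}(Y_3)\big]&=\phi_x(u)\,K_\pm(\ii s,-\ii u)\,b(u-s)+o(1).
\end{align*}
By (i) the left sides are the same in both models. The first line shows that $\phi_x'(u)b'(u)=\phi_x(u)b(u)+o(1)$. Using this to eliminate $\phi_x'$ from the other two lines, we obtain
\begin{align}
&\phi_x(u)\,b(u)\big(E[W_r^{-\ii u}]-E[(W_r')^{-\ii u}]\big)\to0,\label{eq:el1}\\
&\phi_x(u)\big(K_\pm(\ii s,-\ii u)b(u-s)b'(u)-K'_\pm(\ii s,-\ii u)b'(u-s)b(u)\big)\to0.\label{eq:el2}
\end{align}

To remove the factor $\phi_x(u)$, choose $x_n\to\infty$ such that the laws of $\log(\sigma_r/|Y_1|)$ under $P_{x_n}$ converge vaguely to a measure $\pi$. By Proposition~\ref{prop:tail}(b), $\pi\ne0$. Thus its Fourier transform $\hat\pi$ has positive real part on an open interval $U$ around $0$. For every bounded interval $I\subset U$ of positive length,
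\[
\int_I\phi_{x_n}(u)\,du\to\int_I\hat\pi(u)\,du\ne0,
\]
because $y\mapsto\int_Ie^{\ii uy}du$ is continuous and vanishes at infinity. Hence the points $u$ with $\phi_{x_n}(u)\not\to0$ are dense in $U$. By continuity, the expressions multiplying $\phi_x(u)$ in \eqref{eq:el1} and \eqref{eq:el2} vanish for all $u\in U$.

Neither $b$ nor $b'$ vanishes near $0$. With $g=b'/b$ we conclude that, for small $s$ and $u$,
\[
E[(W_r')^{-\ii u}]=E[W_r^{-\ii u}],\qquad K'_\pm(\ii s,-\ii u)=\frac{g(u)}{g(u-s)}K_\pm(\ii s,-\ii u).
\]
Taking $u=0$ and adding over the signs gives $\rho(\ii s)=g(0)/g(-s)$. Therefore $\rho(0)=1$ and $g(u)/g(u-s)=\rho(\ii s-\ii u)/\rho(-\ii u)$. We have shown that
\begin{align}
E[(W_r')^\beta]&=E[W_r^\beta],\label{eq:W}\\
K'_\pm(\alpha,\beta)\,m(\alpha+\beta)\,m'(\beta)&=K_\pm(\alpha,\beta)\,m'(\alpha+\beta)\,m(\beta)\label{eq:K}
\end{align}
for all small purely imaginary $\alpha,\beta$.

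\medskip\noindent\emph{Step 2: From the sampling step to the generator.}
A function which is continuous on the closed right half-plane, holomorphic inside, and zero on a boundary interval vanishes identically, by Schwarz reflection. Applying this first in $\alpha$ and then in $\beta$ extends \eqref{eq:W} and \eqref{eq:K} to all $\alpha,\beta$ with nonnegative real parts.

By \eqref{eq:W}, $X_r\eqd X_r'$. So the finite variation L\'evy processes $X$ and $X'$ have the same drift and the same L\'evy measure. As $\Delta X=2\log w(\Delta L)$, this means
\begin{equation}\label{eq:X}
\eta'=\eta,\qquad \nu'\circ(w')^{-1}=\nu\circ w^{-1}.
\end{equation}
Next, $E[Z_r^jW_r^k]=K_+(j,k)+(-1)^jK_-(j,k)$ for integers $j\ge1$, $k\ge0$. Hence \eqref{eq:W} and \eqref{eq:K} give $T'(r)=\Lambda T(r)\Lambda^{-1}$ with $\Lambda=\operatorname{diag}(\rho(0),\dots,\rho(d))$. The matrices $Q'$ and $\Lambda Q\Lambda^{-1}$ are real and triangular, so they coincide by Proposition~\ref{prop:Z}(b) and \eqref{eq:log}. Since $d$ is arbitrary,
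\begin{equation}\label{eq:q}
q'_{j,k}=\frac{\rho(j+k)}{\rho(k)}\,q_{j,k},\qquad j,k\in\NN_0 .
\end{equation}

\medskip\noindent\emph{Step 3: Separating the signs of the jumps.}
Fix $k\in\NN_0$ and define the measure $\mu_k$ by $\int f\,d\mu_k=\tau^2f(0)+\int f(z)z^2w^k\,d\nu$. It is finite, has compact support, and its $j$th moment is $q_{j+2,k}$. Consider the two finite measures on $\RR$ given by
\[
f\mapsto\rho(k)\int E\big[|Z_r|^{k+2}f(x|Z_r|)\big]\mu_k'(dx),\qquad
f\mapsto\int E\big[|Z_r'|^{k+2}f(x|Z_r'|)\big]\mu_k(dx).
\]
Their $j$th moments are $\rho(k)m(j+k+2)q'_{j+2,k}$ and $m'(j+k+2)q_{j+2,k}$, and these agree by \eqref{eq:q}. Both measures have exponential moments by Proposition~\ref{prop:Z}(a), so they are equal. Choosing $f(x)=|x|^{j-2}\one_{\RR_\pm}(x)$ yields
\begin{equation}\label{eq:sign}
\int_{\RR_\pm}|z'|^j(w')^k\,d\nu'=\frac{\rho(j+k)}{\rho(k)}\int_{\RR_\pm}|z|^jw^k\,d\nu,\qquad j\ge2 .
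\end{equation}
In particular, $\nu$ and $\nu'$ charge the same half-lines. We call the corresponding signs \emph{active}. There is at least one.

\medskip\noindent\emph{Step 4: The function $\rho$ is exponential.}
For integers $j\ge1$ and $k\ge0$ put
\[
I_{j,k}^\pm=\int_{\RR_\pm}(1-w^2)^jw^{2k}\,d\nu,\qquad\lambda_\pm=\frac{a_\pm'}{a_\pm},\qquad\omega_k=\frac{\rho(2k)}{\rho(2k+2)} .
\]
The integrals are finite, and they are positive for active signs. By \eqref{eq:ellipse} and \eqref{eq:sign},
\begin{equation}\label{eq:I}
(I_{1,k}^\pm)'=\frac{\lambda_\pm}{\omega_k}I_{1,k}^\pm,\qquad (I_{2,k}^\pm)'=\frac{\lambda_\pm^2}{\omega_k\omega_{k+1}}I_{2,k}^\pm .
\end{equation}
The identity $I^\pm_{1,k}=I^\pm_{2,k}+I^\pm_{1,k+1}$ holds in both models. By \eqref{eq:I}, its primed version reads
$\omega_{k+1}I^\pm_{1,k}=\lambda_\pm I^\pm_{2,k}+\omega_kI^\pm_{1,k+1}$.
Subtracting $\omega_k$ times the unprimed version, we get
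\begin{equation}\label{eq:same}
(\omega_{k+1}-\omega_k)\,I^\pm_{1,k}=(\lambda_\pm-\omega_k)\,I^\pm_{2,k}.
\end{equation}
On the other hand, $I_{1,k}^++I_{1,k}^-$ is the same in both models by \eqref{eq:X}. With \eqref{eq:I} this becomes
\begin{equation}\label{eq:opp}
(\lambda_+-\omega_k)\,I_{1,k}^++(\lambda_--\omega_k)\,I_{1,k}^-=0 .
\end{equation}
By \eqref{eq:same}, for every active sign the number $\lambda_\pm-\omega_k$ is a positive multiple of $\omega_{k+1}-\omega_k$. So \eqref{eq:opp} forces $\omega_{k+1}=\omega_k$, and $\lambda_\pm=\omega_k$ for the active signs. Call the common value $c^{-2}$, where $c>0$.

Then $a'_\pm=a_\pm/c^2$ for the active signs, and $\rho(2k)=c^{2k}$. Thus $|Z_r'|$ and $c|Z_r|$ have the same even moments. After multiplication by independent symmetric signs they have the same moments of all orders, and these determine their laws by Proposition~\ref{prop:Z}(a). Hence $|Z_r'|\eqd c|Z_r|$, and $\rho(\alpha)=c^\alpha$ for all $\alpha\ge0$.

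\medskip\noindent\emph{Step 5: Conclusion.}
Rescaling $M$ by $c$ replaces $Z$ by $cZ$, so we may assume $c=1$. Then \eqref{eq:q} gives $q'_{j,0}=q_{j,0}$ for $j\ge1$. These numbers are the cumulants of $N_1'$ and $N_1$, which have exponential moments. Hence $N'\eqd N$. On the active half-lines $z'=z$, and
\[
L_t=N_t+\sum_{s\le t}\big(z^{-1}(\Delta N_s)-\Delta N_s\big).
\]
Therefore $L'\eqd L$, and by \eqref{eq:X} also $(X',L')\eqd(X,L)$. Now \eqref{eq:gou} and the form of the stationary law give $Y_1'\eqd\sqrt{\theta'/\theta}\,Y_1$. Since $Y_1'\eqd Y_1$ and $P(Y_1\ne0)>0$, it follows that $\theta'=\theta$.
\end{proof}

\begin{remark}
(1) The constant $S$, which is an input in \cite[Thm.~3.4]{BKM}, and the Gaussian variance, which is an input in \cite{HKLZ,SHK}, are thus determined by the returns once $E[L_1^2]=1$.

(2) Leverage can be distinguished from skewness of the noise. Replacing each jump $y$ of $L$ by $y-\gamma|y|$ gives a model with leverage parameter $0$ and the same volatility. But if $\gamma\ne0$ and $L$ has jumps of both signs, no model with leverage parameter $0$ has the same returns, whatever its noise. This is in contrast to \cite[Rem.~2.1]{BKM}.
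\end{remark}

\section{Minimum Distance Estimation of the GJR-COGARCH}\label{s4}

Let $\cM$ be the class of all models with $E[L_1^2]=1$ and jumps of both signs. It contains the models of \cite[Thm.~3.4]{BKM}, and also models whose returns have infinite variance. We shall fit the empirical characteristic function of three returns, as Neumann and Rei{\ss} \cite{NR} do for the increments of a L\'evy process.

One difficulty remains. In a limit of models, small jumps may turn into a Brownian motion, which changes $\eta$. Rare large jumps may carry off variance, which changes the normalization and hence $\vp$. Both effects go in one direction only. We therefore minimize a lower semicontinuous functional over the models which fit the data, a device used for functionals of densities by Donoho \cite{donoho}.

\subsection{Limits of GJR-COGARCH models}

For a model with jumps of both signs define $J(M)=\eta+\vp+J_0(M)$, where
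\[
J_0(M)=\Big|\log\frac\theta\vp\Big|+\frac1{1-|\gamma|}+\frac1{E[X_1]}+\sum_\pm\Big(\int_{\RR_\pm}(\vp^2y^4\wedge1)\,\nu(dy)\Big)^{-1}.
\]
The functional $J_0$ is finite and invariant under rescaling.

\begin{proposition}\label{prop:limit}
Let $M_n\in\cM$ with $\sup_nJ(M_n)<\infty$. There are a model $M_*$ with jumps of both signs and $E[(L_1^*)^2]\le1$, and numbers $s_\pm\ge0$, such that along a subsequence

(a) $(\theta_n,\vp_n,\gamma_n)\to(\theta_*,\vp_*,\gamma_*)$ and $J_0(M_n)\to J_0(M_*)$;

(b) $\eta_n\to\eta_*+a_+^*s_++a_-^*s_-$ and $\tau_n^2\to\tau_*^2-s_+-s_-$;

(c) $L_1^n\to L_1^*$ and $(Y_1^n,Y_2^n,Y_3^n)\to(Y_1^*,Y_2^*,Y_3^*)$ in law.
\end{proposition}

\begin{proof}
On $\cM$ we have $\int(\vp^2y^4\wedge1)d\nu\le\vp\int y^2d\nu\le\vp$ and $E[X_1]\le\eta$. So the bound on $J$ confines the parameters to a compact subset of $(0,\infty)^3\times(-1,1)$. Pass to a subsequence along which the parameters, $E[L_1^n]$ and $\tau_n^2$ converge, and the restrictions of $y^2\nu_n(dy)$ to $\RR_+$ and $\RR_-$ converge weakly on $[0,\infty]$ and $[-\infty,0]$, respectively.

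Let $s_\pm$ be the masses of the two limits at $0$, and write their restriction to $\RR\setminus\{0\}$ as $y^2\nu_*(dy)$. Define $\theta_*,\vp_*,\gamma_*$ by (a) and $\eta_*,\tau_*^2$ by (b). Let $L^*$ have mean $\lim E[L_1^n]$, Gaussian variance $\tau_*^2$ and L\'evy measure $\nu_*$. Then $E[(L_1^*)^2]\le1$.

For $u,v\in\RR$ and $\kappa\in(0,1)$ consider the four functions
\[
(1+\vp h)^{-\ii u}e^{\ii vy}-1-\ii vy,\quad\log(1+\vp h),\quad(1+\vp h)^\kappa-1,\quad\vp^2y^4\wedge1 .
\]
After division by $y^2$, each extends to the compactified half-lines, continuously in $(y,\vp,\gamma)$. The extensions vanish at $\pm\infty$. Their values at $0\pm$ are $-\ii ua_\pm-v^2/2$, $a_\pm$, $\kappa a_\pm$ and $0$, respectively. Integrating against $y^2\nu_n(dy)$ and using (b), we see that the following converge to their counterparts for $M_*$: the characteristic exponent of $(X^n,L^n)$, the mean $E[X_1^n]$, the value $\Psi_n(\kappa)$, and the two integrals in $J_0$. The bound on $J$ now shows that $\nu_*$ charges both half-lines and that $\eta_*>E[X_1^*]>0$. So $M_*$ is a model, and (a) holds.

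It remains to prove convergence of the returns. Convergence of the exponents implies $(X^n,L^n)\to(X^*,L^*)$ in law in the Skorokhod space \cite[Cor.~VII.3.6]{JS}. Choose $\kappa\in(0,1)$ with $\Psi_*(\kappa)<0$. By Lemma~\ref{lem:basic}(c), $\int_l^\infty e^{-X_t^n}dt$ tends to $0$ in probability as $l\to\infty$, uniformly in large $n$. Hence $\sigma_0^n\to\sigma_0^*$ in law. By independence, \eqref{eq:gou} and the continuous mapping theorem, $(\sigma^n,L^n)\to(\sigma^*,L^*)$ in law in the Skorokhod space.

Such joint convergence carries over to the stochastic integrals if the integrators are sums of a martingale and a finite variation process whose expected quadratic variation and expected total variation, respectively, are bounded in $n$ on compact intervals \cite[Thm.~2.2]{KP}. This holds since $E[(L_1^n)^2]=1$. Thus $G^n\to G^*$ in law, and (c) follows because $G^*$ has no fixed jump times.
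\end{proof}

\subsection{The estimator}

Let $\bY_j=(Y_j,Y_{j+1},Y_{j+2})$, and for $u\in\RR^3$ put
\[
\chi_M(u)=E\big[e^{\ii\langle u,\bY_1\rangle}\big],\qquad\hat\chi_n(u)=\frac1n\sum_{j=1}^ne^{\ii\langle u,\bY_j\rangle}.
\]
We write $\|\cdot\|$ for the $L^2$ norm with respect to the standard normal law on $\RR^3$.

\begin{lemma}\label{lem:rate}
If the returns come from $M\in\cM$, then almost surely $\|\hat\chi_n-\chi_M\|<n^{-1/5}$ for all large $n$.
\end{lemma}

\begin{proof}
For $t\ge3r$ let $\tilde\sigma_t^2=\theta\int_{3r}^te^{X_s-X_t}ds$. For $j\ge4$ define $\tilde\bY_j$ like $\bY_j$, with $\tilde\sigma$ in place of $\sigma$. It is independent of $\bY_1$. By \eqref{eq:gou} and Lemma~\ref{lem:basic}(a), on $[(j-1)r,(j+2)r]$ we have
\[
0\le\sigma_t-\tilde\sigma_t\le\xi_j:=e^{3\eta r/2}\sigma_{3r}A_{(j+2)r}/A_{3r}.
\]
Take $\kappa$ from Lemma~\ref{lem:basic}(c) and define $\delta\in(0,1)$ by $\delta^{1+2\kappa}=e^{r\Psi(\kappa)}$. Below, $C$ denotes constants depending only on $M$ and $r$. We have $E[\xi_j^{2\kappa}]\le C\delta^{(1+2\kappa)j}$, so $P(\xi_j>\delta^j)\le C\delta^j$. On $\{\xi_j\le\delta^j\}$ the coordinates of $\bY_j-\tilde\bY_j$ agree with integrals of $(\sigma_{t-}-\tilde\sigma_{t-})\wedge\delta^j$ against $L$, and these have $L^2(P)$ norm at most $C\delta^j$. Consequently,
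\[
\big|\cov\big(e^{\ii\langle u,\bY_1\rangle},e^{\ii\langle u,\bY_j\rangle}\big)\big|\le C(1+|u|)\delta^j ,
\]
and stationarity gives $E\|\hat\chi_n-\chi_M\|^2\le C/n$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\|\hat\chi_{k^2}-\chi_M\|\le k^{-2/5}/2$ for all large $k$, almost surely. Finally, $\|\hat\chi_n-\hat\chi_{k^2}\|\le4/k$ for $k^2\le n<(k+1)^2$.
\end{proof}

Given $Y_1,\dots,Y_{n+2}$, let
\[
\cM_n=\{M'\in\cM:\|\hat\chi_n-\chi_{M'}\|<n^{-1/5}\},
\]
and choose $\hat M_n\in\cM_n$ with $J(\hat M_n)<\inf_{\cM_n}J+1/n$. If $\cM_n$ is empty, take any fixed model. The choice can be made measurably: $\cM$ is separable for the distance $\|\chi_M-\chi_{M'}\|+|J(M)-J(M')|$, and one may take the first admissible member of a fixed dense sequence.

\begin{theorem}\label{thm:est}
Let $r>0$ and let the returns come from any $M\in\cM$. Then, almost surely,
\[
(\hat\theta_n,\hat\eta_n,\hat\vp_n,\hat\gamma_n,\hat\tau_n^2)\to(\theta,\eta,\vp,\gamma,\tau^2),
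\]
and the estimated law of $L_1$ converges weakly to the true one.
\end{theorem}

\begin{proof}
Fix an outcome for which the conclusion of Lemma~\ref{lem:rate} holds. Then $M\in\cM_n$ for all large $n$, so
\begin{equation}\label{eq:J}
\limsup_nJ(\hat M_n)\le J(M),\qquad\|\chi_{\hat M_n}-\chi_M\|\to0 .
\end{equation}
Every subsequence of $(\hat M_n)$ has a further subsequence with a limit $M_*$ as in Proposition~\ref{prop:limit}. By part (c) of that proposition and \eqref{eq:J}, $\chi_{M_*}=\chi_M$. By Theorem~\ref{thm:main}, $M_*$ is the model $M$ rescaled by some $c>0$. Thus $\eta_*=\eta$, $\vp_*=\vp/c^2$ and $J_0(M_*)=J_0(M)$, and $c^2=E[(L_1^*)^2]\le1$. The first part of \eqref{eq:J} now gives
\[
\eta+a_+^*s_++a_-^*s_-+\vp/c^2\le\eta+\vp .
\]
This forces $s_+=s_-=0$ and $c=1$. So $M_*=M$, and Proposition~\ref{prop:limit} yields the asserted limits along the subsequence. As the initial subsequence was arbitrary, the theorem follows.
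\end{proof}

\begin{remark}
No compact parameter set has to be specified, and no moment of order above two is assumed for $L$. On the other hand, $\hat M_n$ is not in closed form, and we claim no rate of convergence. Already for a directly observed L\'evy process, $\tau^2$ cannot be estimated uniformly consistently without further assumptions \cite{NR}.
\end{remark}

\section{Conclusion}

Three consecutive returns, at any fixed sampling step, determine the law of a stationary GJR-COGARCH process in continuous time. They determine its parameters and its noise as well, apart from the scale of the noise and the coefficient of a half-line on which there are no jumps. For noise with unit second moment and jumps of both signs, all these quantities can be estimated strongly consistently. We leave open whether two returns suffice, and which rates are attainable under regularity conditions on the L\'evy measure.

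\end{document}
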